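# A Short Proof of the Validity of the Stable-interval Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The test of Heinrichs (2026a) decides whether a signal observed in locally stationary noise stays inside a tolerance band for a prescribed time. Its level rests on a one-sided Gumbel bound, originally derived from a uniform Pickands-type expansion and a detailed analysis of an estimated effective sample size. We obtain this bound from three elementary facts. The estimated effective sample size is a Riemann sum for one deterministic integral. The same integral bounds the expected number of upcrossings of the approximating Gaussian process. A two-step recursion turns this first-moment bound into the Gumbel bound. The argument covers level and derivative signals and both geometric regimes of the original theorem, and it removes several hypotheses. Like the original proof, it uses a Gaussian coupling of partial sums and a rate for the variance estimator. We verify both under the standard dependence condition, and we show that the theorem is false under the originally printed dependence condition alone.

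**Keywords:** Stable intervals; locally stationary time series; Rice's inequality; Gumbel bound; local linear regression.

## 1 Introduction

A process may be usable long before it stops changing. It is often enough that the monitored quantity stays close to its target for a sufficiently long time. Since the observations are noisy and the relevant period is chosen from the data, a claim that such a period exists needs an error guarantee.

Heinrichs (2026a) provides one for the model

$$X_{i,n}=\mu(i/n)+\varepsilon_{i,n},\qquad i=1,\dots,n,$$

with a smooth mean and locally stationary errors. Given a signal $d$ derived from $\mu$ and a duration $\delta\in[0,1)$, put

$$M(t)=\max_{s\in[t,t+\delta]}|d(s)|,\qquad d_\infty=\min_{t\in[0,1-\delta]}M(t).$$

The hypothesis $d_\infty\ge\Delta$ is rejected when a standardized plug-in statistic $T_n(\Delta)$ exceeds a Gumbel quantile. The main result of that paper, its Theorem 1, justifies this rule through the bound

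$$\liminf_{n\to\infty}\mathbb P\big(T_n(d_\infty)\le x\big)\ge\exp(-e^{-x}),\qquad x\in\mathbb R.\tag{1}$$

The existing proof reaches (1) by way of an exact extreme value theory. It passes to a Brownian integral and proves a uniform tail expansion by the double sum method, using Piterbarg (1996) and Dębicki et al. (2017). It then removes small blocks as in Bücher et al. (2021) and compares several versions of an effective sample size. The closest later work is Heinrichs (2026b), which calibrates different, sequential procedures with Rice's inequality and, for $\delta>0$, with a covering argument. The use of Rice's inequality for stable intervals is due to that paper. Its procedures are studentized locally and do not involve the estimated centering of $T_n$. Moreover, a first-moment bound alone gives $1-e^{-x}$ in place of $\exp(-e^{-x})$.

Our contribution is a direct proof of (1). We enclose the estimated near-extremal set between two deterministic sets, which identifies the estimated centering with the logarithm of a single integral. Rice's inequality bounds the sum of the exceedance probabilities of short cells in terms of that integral. Non-adjacent cells are independent, and this suffices to bound the probability of no exceedance from below. The proof needs no tail asymptotics, no joint exceedance probabilities, no small blocks and no Brownian integral. It does not yield the exact limit theorems of Heinrichs (2026a), which (1) does not require.

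One point in the original statement has to be repaired. Its proof imports two approximations from Bücher et al. (2021), who work under a stronger dependence condition than the one printed in Heinrichs (2026a). We record what is needed of these approximations as Assumption 4. We verify it under the stronger condition and show that (1) can fail without it.

Section 2 fixes the estimators and assumptions. Section 3 treats the estimated calibration and states the theorem. Section 4 gives the Gaussian bound, and Section 5 examines Assumption 4. All proofs are in Section 6.

## 2 Minimax Deviation and its Estimation

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$. Deterministic statements are meant for all large $n$, and "w.h.p." means with probability tending to one. We omit the index $n$ from the tuning sequences $h,\rho,\varphi,m,\tau$ and from $\ell$.

### 2.1 Signal and Estimator

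In the *level case*, $d=\mu-g$, where the reference curve $g$ may depend on $\mu$ and is estimated by $\hat g_n$. In the *derivative case*, $d=\mu'$. Let $(\hat\mu_h(t),\hat\mu_h'(t))$ be the pair $(\beta_0,\beta_1)$ minimizing

$$\sum_{i=1}^n\big[X_{i,n}-\beta_0-\beta_1(i/n-t)\big]^2K\Big(\frac{i/n-t}{h}\Big).$$

With $\kappa=\int u^2K(u)\,du$, the estimator, its rate and its equivalent kernel are as follows.

| Case | $\hat d_n$ | $r_n$ | $K^*(u)$ |
|---|---|---|---|
| level | $2\hat\mu_{h/\sqrt2}-\hat\mu_h-\hat g_n$ | $\sqrt{nh}$ | $2\sqrt2K(\sqrt2u)-K(u)$ |
| derivative | $\hat\mu_h'$ | $\sqrt{nh^3}$ | $uK(u)/\kappa$ |

Set $\widehat M(t)=\sup_{[t,t+\delta]}|\hat d_n|$ and $\hat d_{n,\infty}=\inf_{I_n}\widehat M$, where $I_n=[h,1-\delta-h]$.

**Assumption 1.**

1. The kernel $K\in C^1(\mathbb R)$ is even, vanishes outside $[-1,1]$ and has integral one. The least squares problem is non-degenerate, in the sense that $\int_{-z}^1(1,u)^\top(1,u)K(u)\,du$ is positive definite for $z\in[0,1]$. This is automatic if $K\ge0$.
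2. The function $\mu''$ exists and is Lipschitz, $d$ is continuous, $d_\infty>0$, and every minimizer of $M$ lies in $(0,1-\delta)$.
3. In the level case, $\sup_{[0,1]}|\hat g_n-g|=o_{\mathbb P}\big((nh|\log h|)^{-1/2}\big)$.

The test also uses a block length $\rho$ and a localization level $\varphi$. Write

$$\Lambda=\frac{\|(K^*)'\|_2}{\|K^*\|_2},\qquad \ell=\sqrt{2\log\frac{\Lambda\rho}{2\pi h}}.$$

**Assumption 2.** The positive sequences $h,\rho,\varphi$ tend to zero, and

$$h\le\rho^{1+c},\qquad \rho|\log h|\to0,\qquad \ell\sqrt{nh^7}\to0,\qquad |\log h|^{1/2}=o(r_n\varphi).$$

We use the following consequences freely:

$$\ell^2\asymp|\log h|,\qquad h=o(\rho),\qquad \rho+(nh)^{-1}=o(\ell^{-2}).\tag{2}$$

### 2.2 Errors and Variance Estimation

As in Zhou and Wu (2009), let $\varepsilon_{i,n}=H(i/n,\mathcal F_i)$ be centered, where $\mathcal F_i=(\eta_j)_{j\le i}$ and the $\eta_j$ are i.i.d. Let $\mathcal F_k^*$ arise from $\mathcal F_k$ by resampling $\eta_0$. The dependence measure of Wu (2005) is

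$$\delta_q(k)=\sup_t\|H(t,\mathcal F_k)-H(t,\mathcal F_k^*)\|_{L^q}.$$

**Assumption 3.** We have $\sum_k\delta_2(k)<\infty$ and $\sup_t\|H(t,\mathcal F_0)\|_{L^4}<\infty$, and $t\mapsto H(t,\mathcal F_0)$ is Lipschitz in $L^2$. The function $\sigma^2(t)=\sum_{k\in\mathbb Z}\operatorname{Cov}(H(t,\mathcal F_k),H(t,\mathcal F_0))$ is Lipschitz and positive on $[0,1]$.

The estimator of $\sigma^2$ is that of Dette and Wu (2019), with $m\asymp n^{2/7}$ and $\tau\asymp n^{-1/7}$. We only need it on compact subsets of $(0,1)$, where

$$\hat\sigma_n^2(t)=\frac{\sum_iK\big(\frac{i/n-t}{\tau}\big)D_i^2}{\sum_iK\big(\frac{i/n-t}{\tau}\big)},\qquad D_i=\frac1{\sqrt{2m}}\Big(\sum_{j=i-m+1}^{i}X_{j,n}-\sum_{j=i+1}^{i+m}X_{j,n}\Big).$$

**Assumption 4.**

1. On a suitable probability space there are independent standard normal variables $V_1,\dots,V_n$ with
$$\max_{j\le n}\Big|\sum_{i\le j}\big(\varepsilon_{i,n}-\sigma(i/n)V_i\big)\Big|=o_{\mathbb P}\big(\sqrt{nh}/\ell\big).$$
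2. For every compact interval $J\subset(0,1)$, we have $\sup_J|\hat\sigma_n^2-\sigma^2|=o_{\mathbb P}(\ell^{-2})$.

Summation by parts transfers the coupling to the estimator, as in Wu and Zhao (2007) and Bücher et al. (2021). Define

$$G_n(t)=\frac1{\|K^*\|_2\sqrt{nh}}\sum_{i=1}^n\sigma(i/n)V_i\,K^*\Big(\frac{i/n-t}{h}\Big).$$

**Proposition 1 (Linearization).** *Under Assumptions 1–4, $\sup_{[0,1]}|\hat d_n-d|=o_{\mathbb P}(1)$. Uniformly on $[h,1-h]$,*

$$\hat d_n-d=O_{\mathbb P}(\ell/r_n),\qquad \frac{r_n(\hat d_n-d)}{\|K^*\|_2}=G_n+o_{\mathbb P}(\ell^{-1}).$$

## 3 Localization and Validity of the Test

### 3.1 Enclosing the Near-extremal Set

For $z\ge0$, let

$$\mathcal E(z)=\big\{s:\big||d(s)|-d_\infty\big|\le z\big\}\ \cap\bigcup_{t:\,M(t)\le d_\infty+z}[t,t+\delta].$$

These sets are compact and decrease to $\mathcal E=\mathcal E(0)\subset(0,1)$ as $z\downarrow0$. Hence any neighborhood of $\mathcal E$ contains $\mathcal E(z)$ for small $z$. The set $\hat{\mathcal E}$ is defined like $\mathcal E(\varphi)$, with $\hat d_n,\widehat M,\hat d_{n,\infty}$ in place of $d,M,d_\infty$.

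**Assumption 5.** The set $\mathcal E$ consists of $L<\infty$ disjoint closed intervals, which may be points. There are $\alpha_{\max}>0$ and a positive sequence $e_n$ with $e_n\varphi^{1/\alpha_{\max}}=o(\ell^{-2})$ such that one of the following holds.

- **(a)** We have $e_n=1$, and $\big||d(t)|-d_\infty\big|\ge c\operatorname{dist}(t,\mathcal E)^{\alpha_{\max}}$ near $\mathcal E$. The maximum of $\sigma$ over $\mathcal E$ is attained in a component of positive length.
- **(b)** We have $e_n\to0$ and $\ell/(r_n\varphi)=o(e_n)$. For small $z>0$, the set $\mathcal E(z)$ consists of $L$ disjoint intervals whose endpoints are differentiable in $z$, with derivatives bounded in absolute value by $Cz^{1/\alpha_{\max}-1}$. The components of $\mathcal E(\varphi)$ have length at least $\ell^{-2}$.

Both regimes are handled by one construction. For a sufficiently large constant $C_0$, put

$$s_n=C_0e_n\varphi^{1/\alpha_{\max}}=o(\ell^{-2}),\qquad B_n=\mathcal E\big((1-e_n)\varphi\big),\qquad A_n=B_n+[-s_n,s_n].$$

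The sets $A_n$ and $B_n$ are deterministic and have at most $L$ components. Any neighborhood of $\mathcal E$ eventually contains $A_n$.

**Proposition 2 (Deterministic enclosure).** *Under Assumptions 1–5, the maximum of $\sigma$ over $B_n$ is attained in a component of length at least $\ell^{-2}/2$. Moreover, w.h.p.,*

$$B_n\subset\hat{\mathcal E}\subset A_n\qquad\text{and}\qquad d_\infty-\hat d_{n,\infty}\le\sup_{A_n}\,\operatorname{sgn}(d)(d-\hat d_n).$$

This step condenses the arguments of Propositions 1, 2, 4 and 5 of Heinrichs (2026a). The two regimes need not be distinguished after it.

### 3.2 The Effective Sample Size as an Integral

Starting from its left endpoint, fill each component of $\hat{\mathcal E}$ with as many consecutive blocks $[\xi,\xi+\rho+2h]$ as its length permits. Put $\hat\sigma_{\max}=\sup_{\hat{\mathcal E}}\hat\sigma_n$ and

$$\widehat W_n=\sum_\xi\exp\Big(-\frac{\ell^2}2\Big[\frac{\hat\sigma_{\max}^2}{\hat\sigma_n^2(\xi)}-1\Big]\Big),\qquad \hat a_n=\sqrt{\ell^2+2\log\widehat W_n}.$$

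Heinrichs (2026a) writes the centering as $\ell+z/\ell$, where $z$ is the larger root of $z+z^2/(2\ell^2)=\log\widehat W_n$. Squaring shows that this equals $\hat a_n$.

We compare these quantities with $\bar\sigma_n=\max_{A_n}\sigma$ and

$$w_n(t)=\exp\Big(-\frac{\ell^2}2\Big[\frac{\bar\sigma_n^2}{\sigma^2(t)}-1\Big]\Big),\qquad \Omega_n=\int_{A_n}w_n(t)\,dt,\qquad b_n=\sqrt{2\log\frac{\Lambda\Omega_n}{2\pi h}}.$$

For constant $\sigma$, the sequence $b_n$ is the normalization of Bücher et al. (2021) for the set $A_n$.

**Proposition 3 (Integral form of the calibration).** *Under Assumptions 1–5, $c\ell^{-2}\le\Omega_n\le1$. Consequently, $\rho=o(\Omega_n)$, $b_n^2-\ell^2\to\infty$ and $b_n=O(\ell)$. Moreover, $\hat a_n$ is well defined w.h.p., and*

$$\hat\sigma_{\max}=\bar\sigma_n+o_{\mathbb P}(\ell^{-2}),\qquad \hat a_n^2=b_n^2+o_{\mathbb P}(1).$$

### 3.3 The Gumbel Bound

The test statistic is

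$$T_n(\Delta)=\frac{r_n\hat a_n}{\|K^*\|_2\,\hat\sigma_{\max}}\big(\Delta-\hat d_{n,\infty}\big)-\hat a_n^2.$$

**Theorem 1 (Validity of the test).** *Under Assumptions 1–5, the bound (1) holds for every $x\in\mathbb R$.*

Since $T_n$ is increasing, rejecting when $T_n(\Delta)>-\log(-\log(1-\alpha))$ has asymptotic level $\alpha$ under $d_\infty\ge\Delta$.

**Remark 1 (Relation to the original statement).** Assumptions 1, 2, 3 and 5 follow from the hypotheses of Theorem 1 in Heinrichs (2026a). Regime (a) contains the case of Assumptions 3(2) and 6(1) there, and regime (b) contains the case of Assumptions 3(3) and 6(2). Our Assumption 4 is discussed in Section 5.

We have spelled out three conventions of the original proof: the local linear fit is non-degenerate, $d$ is continuous, and $e_n$ is the sequence of Proposition 1 there. Without the last convention, the condition on $e_n$ would be empty. It is no restriction when $r_n\ge n^c$. Indeed, let $q_n=\ell/(r_n\varphi)$. Distinguishing whether $\varphi\le\ell^{-2\alpha_{\max}}$ gives

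$$q_n\varphi^{1/\alpha_{\max}}\ell^2\le\max\{q_n,\ \ell^{3+2\alpha_{\max}}/r_n\}\to0,$$

so it suffices to let $e_n/q_n$ diverge slowly.

The following original hypotheses are not needed:

- the bound $\Lambda^2<32$ and the existence of $K''$;
- in regime (a), the plateau of $\sigma$, the condition on its level set, and the requirement that all components of $\mathcal E(\varphi)$ be long compared with $\rho$;
- in regime (b), the condition $\log|\log h|\cdot|\log\rho|/|\log h|\to0$, which excludes polynomial block lengths.

## 4 Gaussian Exceedance Bounds

Two elementary inequalities replace the extreme value theory. The first goes back to Rice (1945). Johnstone and Siegmund (1989) explain its connection with the Hotelling–Naiman inequality.

**Lemma 1 (Upcrossing bound).** *Let $V$ be a standard normal vector in $\mathbb R^n$, let $J$ be a compact interval, and let $k:J\to\mathbb R^n\setminus\{0\}$ be continuously differentiable. For $z\ge0$,*

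$$\mathbb P\Big(\max_J\frac{\langle V,k\rangle}{|k|}>z\Big)\le e^{-z^2/2}\Big(1+\frac1{2\pi}\int_J\frac{|k'|}{|k|}\Big).$$

The second is a one-sided counterpart of the limit theorem of Watson (1954) for finitely dependent sequences. Being one-sided, it needs no condition against clustering. Its proof discards the one dependent neighbor, as in the local lemma of Erdős and Lovász (1975).

**Lemma 2 (Avoiding one-dependent events).** *Let $F_1,\dots,F_N$ have probabilities $p_1,\dots,p_N$, and let each $F_j$ be independent of the $\sigma$-field generated by $F_1,\dots,F_{j-2}$. Then*

$$\mathbb P(\text{no }F_j\text{ occurs})\ge\exp\Big(-\sum_jp_j\Big)-2\sum_jp_j^2.$$

Applied to cells of length $\rho$, the two lemmas give the bound we need.

**Theorem 2 (Gumbel bound for the Gaussian process).** *Let Assumptions 1–5 hold, fix $y\in\mathbb R$, and put $v_n=\sqrt{b_n^2+2y}$. Then*

$$\liminf_{n\to\infty}\mathbb P\Big(\max_{A_n}\big(-\operatorname{sgn}(d)\,G_n\big)\le\bar\sigma_nv_n\Big)\ge\exp(-e^{-y}).$$

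## 5 The Dependence Condition

Assumption 4 is not listed in Heinrichs (2026a), but the proof there relies on both of its parts. Part 2 is a weak form of equation (3) of that paper. Part 1 enters the proof of its Theorem 2 through the argument for (A.7) in Bücher et al. (2021). The latter authors assume geometric decay of $\delta_4$, under which the following published coupling is available.

**Gaussian coupling** (Wu and Zhou, 2011; in this form, Zhou, 2013, Proposition 5). *Let Assumption 3 hold and $\delta_4(k)=O(\chi^k)$ for some $\chi\in(0,1)$. On a richer probability space there are independent standard normal variables $V_i$ such that*

$$\max_{j\le n}\Big|\sum_{i\le j}\big(\varepsilon_{i,n}-\sigma(i/n)V_i\big)\Big|=o_{\mathbb P}(n^{1/4}\log^2n).\tag{3}$$

**Proposition 4 (Sufficient conditions).** *Let Assumptions 1–3 hold, let $\delta_4(k)=O(\chi^k)$ for some $\chi\in(0,1)$, and suppose that*

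$$\ell\,n^{1/4}\log^2n=O\big(\sqrt{nh}\big).\tag{4}$$

*Then Assumption 4 holds.*

In the derivative case, (4) is automatic because $nh^3\to\infty$. In the level case, it reads $\ell r_n\log^2n/(n^{3/4}h)=O(1)$ and is the bandwidth condition of Bücher et al. (2021). Assumption 5 of Heinrichs (2026a) prints it without the factor $h$, which does appear in Section 6.2 there.

Geometric decay is only one route to Assumption 4; see Heinrichs (2026b) for the coupling under polynomial decay of $\delta_4$. Some addition to Assumption 3 is unavoidable, however.

**Proposition 5 (Summable dependence does not suffice).** *There is a model with stationary errors that satisfies all printed hypotheses of Theorem 1 in Heinrichs (2026a), as well as our Assumptions 1, 2, 3, 5 and condition (4), and for which*

$$\liminf_{n\to\infty}\mathbb P\big(T_n(d_\infty)\le x\big)\le1-\frac1{6e}<0.94\qquad\text{for every }x\in\mathbb R.$$

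## 6 Proofs

### 6.1 Proofs of Sections 2 and 3

**Proof of Proposition 1.** Write $u_i=(i/n-t)/h$. For a vector $y\in\mathbb R^n$, let $\omega(y)$ be the largest absolute value of a sum of at most $2nh+1$ consecutive entries. If $f\in C^1(\mathbb R)$ vanishes outside $[-1,1]$, summation by parts gives

$$\sup_{t\in[0,1]}\Big|\sum_if(u_i)y_i\Big|\le C_f\,\omega(y).\tag{5}$$

For $y_i=\varepsilon_{i,n}-\sigma(i/n)V_i$, Assumption 4 gives $\omega(y)=o_{\mathbb P}(\sqrt{nh}/\ell)$. For $y_i=\sigma(i/n)V_i$, we have $\omega(y)=O_{\mathbb P}(\ell\sqrt{nh})$. To see this, cut the indices into $O(1/h)$ runs of length at most $\lceil nh\rceil$. By Lévy's inequality, the partial sums within one run exceed $z\sqrt{nh}$ in absolute value with probability at most $4e^{-cz^2}$. Take $z=C\ell$ and sum over the runs.

Put

$$S_j=\frac1{nh}\sum_iu_i^jK(u_i),\qquad R_j=\frac1{nh}\sum_iu_i^jK(u_i)\varepsilon_{i,n}.$$

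By (5), $R_j=O_{\mathbb P}(\ell/\sqrt{nh})$ uniformly on $[0,1]$. The normal equations and Taylor's formula yield

$$\begin{pmatrix}S_0&S_1\\S_1&S_2\end{pmatrix}\begin{pmatrix}\hat\mu_h-\mu\\h(\hat\mu_h'-\mu')\end{pmatrix}=\begin{pmatrix}R_0\\R_1\end{pmatrix}+\frac{h^2\mu''}2\begin{pmatrix}S_2\\S_3\end{pmatrix}+O(h^3).\tag{6}$$

Each $S_j$ is within $O(1/(nh))$ of $\int_{-t/h}^{(1-t)/h}u^jK(u)\,du$. By Assumption 1, the matrix in (6) therefore has a uniformly bounded inverse. The same holds with bandwidth $h/\sqrt2$. Thus $\hat d_n-d=O_{\mathbb P}(\ell/r_n+h)=o_{\mathbb P}(1)$ uniformly on $[0,1]$.

On $[h,1-h]$, the integrals for $j=0,1,2,3$ equal $1,0,\kappa,0$. Up to errors of order $O_{\mathbb P}(h^3+1/(nh))=o_{\mathbb P}(1/(\ell\sqrt{nh}))$, we obtain

$$\hat\mu_h-\mu=R_0+\tfrac12\kappa h^2\mu'',\qquad h(\hat\mu_h'-\mu')=R_1/\kappa.$$

The term of order $h^2$ cancels in $2\hat\mu_{h/\sqrt2}-\hat\mu_h$. Using Assumption 1(3), we conclude in both cases that

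$$r_n(\hat d_n-d)=\frac1{\sqrt{nh}}\sum_iK^*(u_i)\varepsilon_{i,n}+o_{\mathbb P}(\ell^{-1}).$$

The remaining claims follow from (5) with $f=K^*$. ∎

**Proof of Proposition 2.** We first check that

$$\mathcal E\big((1+e_n)\varphi\big)\subset A_n.\tag{7}$$

In regime (a), $B_n=\mathcal E$, and every $t\in\mathcal E(2\varphi)$ satisfies $c\operatorname{dist}(t,\mathcal E)^{\alpha_{\max}}\le2\varphi$. This gives (7), and the claim about $\sigma$ holds by assumption. In regime (b), the endpoints of $\mathcal E(z)$ move by at most $s_n$ as $z$ runs from $(1-e_n)\varphi$ to $(1+e_n)\varphi$, by the mean value theorem. This gives (7) and shows that every component of $B_n$ has length at least $\ell^{-2}-2s_n\ge\ell^{-2}/2$.

Let $\zeta=\sup_{[h,1-h]}|\hat d_n-d|$. By Proposition 1, $2\zeta\le e_n\varphi$ w.h.p. The interval $I_n$ contains the minimizers of $M$, and $|\widehat M-M|\le\zeta$ on it. Hence $|\hat d_{n,\infty}-d_\infty|\le\zeta$.

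Outside $I_n$, we have $M\ge d_\infty+c$ and $\widehat M\ge d_\infty+c-o_{\mathbb P}(1)$. So w.h.p. only windows starting in $I_n$ contribute to $\hat{\mathcal E}$ or to $\mathcal E(z)$ with $z\le2\varphi$. On these windows, estimation changes $|d|-d_\infty$ and $M-d_\infty$ by at most $2\zeta$. Therefore $B_n\subset\hat{\mathcal E}\subset\mathcal E((1+e_n)\varphi)\subset A_n$ w.h.p.

Finally, put $Y=\sup_{A_n}\operatorname{sgn}(d)(d-\hat d_n)\ge-\zeta$, suppose that $2\zeta\le\varphi$, and let $t\in I_n$. If $M(t)>d_\infty+\varphi$, then $\widehat M(t)\ge d_\infty+\zeta\ge d_\infty-Y$. Otherwise a maximizer $s$ of $|d|$ on $[t,t+\delta]$ belongs to $\mathcal E(\varphi)\subset A_n$, and

$$\widehat M(t)\ge\operatorname{sgn}(d(s))\,\hat d_n(s)\ge|d(s)|-Y\ge d_\infty-Y.$$

Take the infimum over $t\in I_n$. ∎

**Proof of Proposition 3.** We have $w_n\le1$ on $A_n$, and

$$|\log w_n(t)-\log w_n(t')|\le C\ell^2|t-t'|.\tag{8}$$

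Since $\max_{B_n}\sigma=\bar\sigma_n-O(s_n)$, the value of $w_n$ at a maximizer of $\sigma$ over $B_n$ tends to one. By Proposition 2 and (8), $w_n\ge c$ on a subinterval of $B_n$ of length $\ell^{-2}/2$. Thus $c\ell^{-2}\le\Omega_n\le1$. The deterministic claims now follow from (2) and the identity $b_n^2=\ell^2+2\log(\Omega_n/\rho)$.

Work on the event $B_n\subset\hat{\mathcal E}\subset A_n$. Assumption 4(2) gives $\hat\sigma_{\max}=\bar\sigma_n+o_{\mathbb P}(\ell^{-2})$. By the same assumption, (8) and $\rho\ell^2\to0$, each summand of $\widehat W_n$ equals $(1+o_{\mathbb P}(1))w_n(t)$ for $t$ in its block, uniformly over the blocks and over $t$. If $U\subset A_n$ denotes the union of the blocks, it follows that

$$\rho\widehat W_n=(1+o_{\mathbb P}(1))\int_Uw_n(t)\,dt.$$

Each component of $B_n$ lies in a single component of $\hat{\mathcal E}$, which the blocks cover up to a piece shorter than $\rho+2h$. However many components $\hat{\mathcal E}$ has, the set $A_n\setminus U$ therefore has measure at most

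$$L(2s_n+\rho+2h)=o(\ell^{-2})=o(\Omega_n).$$

Hence $\rho\widehat W_n/\Omega_n\to1$ in probability, and $\hat a_n^2-b_n^2=2\log(\rho\widehat W_n/\Omega_n)=o_{\mathbb P}(1)$. ∎

**Proof of Theorem 1.** Fix $y<x$ and consider the event in Theorem 2. On this event, outside a set of vanishing probability, Propositions 1 and 2 give

$$\frac{r_n(d_\infty-\hat d_{n,\infty})}{\|K^*\|_2}\le\bar\sigma_nv_n+o_{\mathbb P}(\ell^{-1}).$$

By Proposition 3 and the inequality $2\hat a_nv_n\le\hat a_n^2+v_n^2$,

$$T_n(d_\infty)\le\hat a_nv_n-\hat a_n^2+o_{\mathbb P}(1)\le\tfrac12(v_n^2-\hat a_n^2)+o_{\mathbb P}(1)=y+o_{\mathbb P}(1).$$

Theorem 2 now gives $\liminf_n\mathbb P(T_n(d_\infty)\le x)\ge\exp(-e^{-y})$. Let $y\uparrow x$. ∎

### 6.2 Proofs of Section 4

**Proof of Lemma 1.** Let $\gamma=k/|k|$ and $Z=\langle V,\gamma\rangle$. Then $\gamma'\perp\gamma$ and $|\gamma'|\le|k'|/|k|$. So $Z(t)$ is standard normal and independent of $Z'(t)$, and $\mathbb E Z'(t)^+=|\gamma'(t)|/\sqrt{2\pi}$.

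If $Z$ starts at or below $z$ and reaches $z+\epsilon$, then

$$\frac1\epsilon\int_J\mathbf 1\{z<Z(t)<z+\epsilon\}\,Z'(t)^+\,dt\ge1.$$

The left-hand side has expectation at most $(2\pi)^{-1}e^{-z^2/2}\int_J|\gamma'|$. Apply Markov's inequality and let $\epsilon\downarrow0$. It remains to add the probability that $Z$ starts above $z$, which is at most $e^{-z^2/2}$. ∎

**Proof of Lemma 2.** Let $Q_j$ be the probability that none of $F_1,\dots,F_j$ occurs, with $Q_{-1}=Q_0=1$ and $p_0=0$. By independence,

$$Q_{j-1}-Q_j\le p_jQ_{j-2}\le p_j(Q_{j-1}+p_{j-1}).$$

Since $1-p\ge e^{-p}-p^2$, this gives $Q_j\ge e^{-p_j}Q_{j-1}-p_j^2-p_jp_{j-1}$. Iterate and use $\sum_jp_jp_{j-1}\le\sum_jp_j^2$. ∎

**Proof of Theorem 2.** Write $G_n(t)=\langle V,k(t)\rangle$. Riemann sums and (2) give, uniformly on $[h,1-h]$,

$$|k(t)|^2=\sigma^2(t)+O\Big(h+\frac1{nh}\Big)=\sigma^2(t)+o(\ell^{-2}),\qquad \frac{|k'(t)|}{|k(t)|}=(1+o(1))\frac\Lambda h.$$

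Let $J_1,\dots,J_N$ be the cells $[i\rho,(i+1)\rho]$ that meet $A_n$, listed from left to right. They lie in $[h,1-h]$. Since $|d|=d_\infty>0$ on $\mathcal E$, the sign of $d$ is constant on each of them. Choose $t_j\in J_j\cap A_n$, and put

$$F_j=\Big\{\max_{J_j}\big(-\operatorname{sgn}(d)\,G_n\big)>\bar\sigma_nv_n\Big\},\qquad q_j=\frac{\bar\sigma_n^2}{\sigma^2(t_j)}\ge1.$$

Proposition 3 gives $\ell\le v_n\le C\ell$. As $\rho=o(\ell^{-2})$, the level $z_j=\bar\sigma_nv_n/\max_{J_j}|k|$ satisfies

$$z_j^2=v_n^2q_j+o(1)\ge v_n^2+\ell^2(q_j-1)+o(1).$$

Lemma 1, applied to $k$ or $-k$, therefore yields, uniformly in $j$,

$$p_j=\mathbb P(F_j)\le(1+o(1))\frac{\Lambda\rho}{2\pi h}e^{-v_n^2/2}w_n(t_j)=(1+o(1))\,e^{-y}\,\frac{\rho\,w_n(t_j)}{\Omega_n}.$$

All but at most $2L$ cells are contained in $A_n$. By (8), $\sum_j\rho\,w_n(t_j)\le(1+o(1))\Omega_n+2L\rho$. Since $\rho=o(\Omega_n)$, we conclude that

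$$\sum_jp_j\le e^{-y}+o(1),\qquad \max_jp_j\to0.$$

The event $F_j$ involves only those $V_i$ for which $i/n$ is within $h$ of $J_j$. Since $\rho>2h$, Lemma 2 applies and finishes the proof. ∎

### 6.3 Proofs of Section 5

**Proof of Proposition 4.** Part 1 of Assumption 4 follows from (3) and (4). Since $\ell^2=O(\log n)$, part 2 follows once we show that $\sup_J|\hat\sigma_n^2-\sigma^2|=O_{\mathbb P}(n^{-1/7})$.

We use the projections $P_k=\mathbb E(\cdot\mid\mathcal F_k)-\mathbb E(\cdot\mid\mathcal F_{k-1})$, as in Wu (2005). By Jensen's inequality, $\|P_kY\|_{L^q}$ is at most the $L^q$-norm of the change in $Y$ caused by resampling $\eta_k$. Expanding the errors in these projections shows that the lag-$k$ autocovariance of $H(t,\mathcal F_\cdot)$ is $O(\chi^{|k|})$. With Burkholder's inequality, it also shows that $\|D_i\|_{L^4}\le C$.

*Bias.* Replacing each $X_{j,n}$ in $D_i$ by $H(i/n,\mathcal F_j)$ changes $D_i$ by $O(m^{3/2}/n)$ in $L^2$. After this replacement, the lag-$k$ autocovariance enters $\mathbb ED_i^2$ with weight $1+O(|k|/m)$. Thus $\mathbb ED_i^2=\sigma^2(i/n)+O(1/m)$, and $\mathbb E\hat\sigma_n^2=\sigma^2+O(\tau)$ uniformly on $J$.

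*Fluctuation.* Set $\delta_4=0$ at negative lags. The Cauchy–Schwarz inequality gives $\|P_kD_i^2\|_{L^2}\le C\beta_{i-k}$, where

$$\beta_l=m^{-1/2}\sum_{|j|\le m}\delta_4(l+j),\qquad \sum_l\beta_l=O(\sqrt m).$$

By orthogonality of the projections and Young's inequality, $\operatorname{Var}(\sum_ic_iD_i^2)\le Cm\sum_ic_i^2$ for all real $c_i$. Apply this to

$$Y(t)=\frac1{n\tau}\sum_iK\Big(\frac{i/n-t}\tau\Big)\big(D_i^2-\mathbb ED_i^2\big)$$

and to $Y'(t)$. Both have $L^2$-norm $O\big(\sqrt{m/(n\tau^3)}\big)=O(n^{-1/7})$. Hence

$$\sup_J|Y|\le|Y(\min J)|+\int_J|Y'|=O_{\mathbb P}(n^{-1/7}).$$

The denominator of $\hat\sigma_n^2$ equals $n\tau(1+o(1))$ on $J$, and the claim follows. ∎

**Proof of Proposition 5.** We add rare bursts to white noise. At suitable sample sizes, a single burst moves $\hat d_n$ far beyond its standard error but barely changes $\hat\sigma_n$.

*The model.* Take the level case with $g=\hat g_n=0$, $\delta=0$ and

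$$\mu(t)=1+\operatorname{dist}\big(t,[\tfrac13,\tfrac23]\big)^3,\qquad h=n^{-2/5},\qquad\rho=n^{-1/5},\qquad\varphi=n^{-1/10}.$$

Then $d_\infty=1$ and $\mathcal E=[\frac13,\frac23]$. Let $K(u)=\frac{35}{32}(1-u^2)_+^3$, which is twice differentiable. Since $\|K'\|_2^2/\|K\|_2^2=3.9$ and $K'(u)K'(\sqrt2u)\ge0$, we have

$$\Lambda^2\le3.9\,\frac{2^{7/2}+1}{(2^{5/4}-1)^2}<32.$$

Let $n_0=1$, let integers $n_k\ge2^kn_{k-1}$ be chosen as below, and put $l_k=\lceil n_k^{2/5}\rceil$. Take independent variables $Z_i\sim N(0,1)$ and $\nu_{k,i}\in\{-1,0,1\}$ with $\mathbb P(\nu_{k,i}=1)=\mathbb P(\nu_{k,i}=-1)=1/(2n_k)$. Define

$$\varepsilon_i=Z_i+\sum_{k\ge1}Y_{k,i},\qquad Y_{k,i}=\sum_{j=0}^{l_k-1}\nu_{k,i-j}.$$

The vector $(Z_i,\nu_{1,i},\nu_{2,i},\dots)$ can be generated from one uniform innovation $\eta_i$. We have

$$\sum_i\delta_2(i)\le\sqrt2\Big(1+\sum_kl_kn_k^{-1/2}\Big)<\infty,\qquad \sum_k\|Y_{k,0}\|_{L^4}\le\sum_k(4l_k/n_k)^{1/4}<\infty.$$

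The long-run variance is the finite constant $1+\sum_kl_k^2/n_k$. All hypotheses listed in the proposition therefore hold, in regime (a) with $\alpha_{\max}=3$.

*Choice of $n_k$.* The truncated errors $Z_i+\sum_{j<k}Y_{j,i}$ do not depend on $n_k$. They have finite memory and a long-run variance $\sigma_k^2\in[1,C]$, so Propositions 4 and 1 apply to them. Choose $n_k$ so large that, for $n=n_k$ and with probability at least $1-1/k$, the estimators $\hat d_n^\circ,\hat\sigma_n^\circ$ computed with the truncated errors satisfy

$$\sup_{[h,1-h]}|\hat d_n^\circ-d|\le n^{-1/4},\qquad \sup_{[0,1]}|\hat d_n^\circ-d|+\sup_{[1/4,3/4]}|\hat\sigma_n^\circ-\sigma_k|\le\frac1k.\tag{9}$$

*A single burst.* Let $n=n_k$ and $k\to\infty$. Consider the variables $\nu_{j,i}$ with $j\ge k$ that enter $\varepsilon_1,\dots,\varepsilon_n$. Let $E_k$ be the event that the only non-zero one among them is $\nu_{k,i_0}=-1$, for some $i_0$ with $i_0/n\in\mathcal E$. Since $\sum_{j>k}(n_k+l_j)/n_j\to0$,

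$$\mathbb P(E_k)=(1+o(1))\,\frac n3\cdot\frac1{2n}\Big(1-\frac1n\Big)^{n+l_k-2}\to\frac1{6e}.$$

On $E_k$, the data are the truncated data with $l_k$ consecutive observations lowered by one. By linearity and (6), this changes $\hat d_n$ uniformly by $O(l_k/(nh))=O(n^{-1/5})$. At $i_0/n$ the change is $-(K^*(0)+o(1))n^{-1/5}$, where $K^*(0)>0$.

Only the $O(m)$ differences $D_i$ that straddle an end of the burst are affected, each by $O(\sqrt m)$. As $K\ge0$, the value $\hat\sigma_n(t)$ is a weighted Euclidean norm of $(D_i)$ with weights $O(1/(n\tau))$. It therefore changes by $O(m/\sqrt{n\tau})=o(1)$.

On the intersection of $E_k$ with (9), it follows that $\mathcal E\subset\hat{\mathcal E}\subset[\frac14,\frac34]$ and that $\hat\sigma_n=\sigma_k+o(1)$ on $[\frac14,\frac34]$. Hence $e^{-o(\ell^2)}\le\widehat W_n\le1/\rho$, so $\hat a_n\asymp\sqrt{\log n}$. Meanwhile,

$$r_n(d_\infty-\hat d_{n,\infty})\ge(K^*(0)+o(1))\,n^{1/10}.$$

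Thus $T_{n_k}(d_\infty)\to\infty$ on events whose probabilities tend to $1/(6e)$. ∎
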